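# An Elementary Proof of Vanishing False Alarm for BIC Source Enumeration in Large Arrays With White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Xiao, Liu, So, and Zhang introduced a variant of the Bayesian information criterion (BIC) for counting the sources received by $m$ antennas from $n$ snapshots. Their main theorem states that, in white complex Gaussian noise and with a fixed number $\bar m$ of candidate models, its probability of false alarm tends to zero as $m,n\to\infty$ and $m/n\to c\in(0,\infty)$. Their argument uses several approximations, the Tracy–Widom law, and the Painlevé II equation. We give a short and complete proof that needs only Weyl's inequality, the moments of the gamma distribution, and Markov's inequality. Under the same noise model and for $\bar m\le m\le n$, it bounds the probability of false alarm by $[16n/(m\log 2n)+16\bar m/m]^n$, whatever the powers and directions of the sources. The case $m>n$ follows by symmetry.**

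***Index Terms*—Bayesian information criterion (BIC), false alarm, large antenna array, source enumeration.**

## I. Introduction

Subspace methods for direction finding take the number of sources as an input, and a count that is too large places noise eigenvectors in the signal subspace. This is a particular concern for large arrays. When the number of antennas $m$ is comparable with the number of snapshots $n$, the noise eigenvalues of the sample covariance matrix no longer cluster around the noise power.

Source enumerators fall into two main families. Hypothesis tests, such as that of Kritchman and Nadler [1], compare eigenvalues with a threshold set by a prescribed false alarm level. Information criteria, applied to arrays by Wax and Kailath [2], minimize a penalized likelihood, and their false alarm level has to be found by analysis. Such criteria were first studied for fixed $m$. Nadakuditi and Edelman [3] and Huang *et al.* [4] have since designed criteria for the general asymptotic regime, in which $m,n\to\infty$ and $m/n\to c\in(0,\infty)$.

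The main theorem of [4] is that the probability of false alarm of its BIC variant vanishes in this regime, for white Gaussian noise and a fixed set of candidate models. The argument in [4, App. C], which is the only one we know for this criterion, makes several approximations and then appeals to the Tracy–Widom law. For the classical BIC, Bai, Choi, and Fujikoshi [5] have obtained rigorous consistency results from limit theorems for sample eigenvalues. Hu *et al.* [6] and Drton, McCormack, and Windisch [7] have treated related criteria, also by random matrix theory. The work closest in method to ours is that of Bing and Wegkamp [8], on a different rank criterion in multivariate regression. They exclude overestimation when the spectral norm of the noise is small relative to its Frobenius norm. They control these norms by a bound on the expected spectral norm, Gaussian concentration, and chi-square tail bounds.

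In this paper, the theorem of [4] is proved for every $c\in(0,\infty)$ without any limit theorem or concentration inequality. We first regroup the criterion so that its data-dependent penalty is absorbed into a monotone term, which can be discarded. A false alarm then forces the spectral norm of the noise to be large relative to its Frobenius norm, in the spirit of [8]. One moment of this ratio finishes the proof. The device used for that moment, averaging over a random direction, is known from Barvinok [9] and Harrow [10], and we include its short proof. The paper [4] also gives an approximate formula for the probability of missed detection, checked there by simulation. That approximation is not part of the theorem and is not treated here.

Section II fixes the model, and Section III regroups the criterion. Section IV states and proves the theorem, with the moment calculation in the Appendix. Section V concludes.

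## II. Problem Formulation

The $n$ snapshots form the columns of

$$
\boldsymbol X=\boldsymbol A\boldsymbol S+\boldsymbol W\in\mathbb C^{m\times n}. \tag{1}
$$

Here $\boldsymbol A\in\mathbb C^{m\times d}$ is the steering matrix and $\boldsymbol S\in\mathbb C^{d\times n}$ holds the signals of the $d$ sources. The noise matrix $\boldsymbol W$ is independent of $\boldsymbol A\boldsymbol S$ and has independent $\mathcal{CN}(0,\tau)$ entries, with $\tau>0$. The signals in [4] are Gaussian and incoherent. We need only that $\boldsymbol A\boldsymbol S$ has rank at most $d$. The candidate source numbers are $0,\ldots,\bar m-1$, where $d<\bar m\le\min(m,n)$.

We write $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values, padded with zeros. The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and logarithms are natural. The sample covariance matrix $\hat{\boldsymbol R}=\boldsymbol X\boldsymbol X^H/n$ has eigenvalues $\ell_i=\sigma_i^2(\boldsymbol X)/n$. Since $\boldsymbol X$ has a density, the first $\min(m,n)$ of them are positive with probability one.

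## III. Bayesian Information Criterion for Source Enumeration

### A. The Criterion of Huang et al.

Let $m\le n$. Denote by $a(k)$ and $g(k)$ the arithmetic and geometric means of $\ell_{k+1},\ldots,\ell_m$, and put

$$
T(k)=\sum_{i=k+1}^{m}\ell_i,\qquad D(k)=\sum_{i=1}^{k}\log\frac{\ell_i}{a(k)}.
$$

The criterion of [4, eqs. (24)–(26)] is

$$
\mathrm{BIC}(k)=2n(m-k)\log\frac{a(k)}{g(k)}+mk\log(2n)-mD(k). \tag{2}
$$

The estimate $\hat d$ minimizes (2) over $0\le k<\bar m$, with ties broken arbitrarily. The probability of false alarm is $P_{\rm fa}=\mathrm{Prob}(\hat d>d)$.

For $m>n$, the rule in [4] is to interchange $m$ and $n$ and use the $n$ nonzero eigenvalues. Since (2) is unchanged by a common scaling of the eigenvalues, this amounts to applying (2) to $\boldsymbol X^H$. That matrix is again the sum of a matrix of rank at most $d$ and independent white Gaussian noise. It therefore suffices to analyze $m\le n$.

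### B. A Necessary Condition for Selecting $k$ Sources

The term $D(k)$ in the penalty also occurs in the likelihood, with a larger weight and the opposite sign. This observation gives the following test.

*Lemma 1:* Let $m\le n$. If $\hat d=k\ge1$, then

$$
T(k)\le\frac{2n}{\log(2n)}\,\ell_k. \tag{3}
$$

*Proof:* Substituting $(m-k)\log g(k)=\log\det\hat{\boldsymbol R}-\sum_{i\le k}\log\ell_i$ into (2) gives

$$
\mathrm{BIC}(k)=2nm\log a(k)+mk\log(2n)+(2n-m)D(k)-2n\log\det\hat{\boldsymbol R}. \tag{4}
$$

Since $\ell_k\ge a(k)$ and $a(k-1)\ge a(k)$, we have $D(k)\ge D(k-1)$. Also, $a(k-1)/a(k)\le T(k-1)/T(k)=1+\ell_k/T(k)$. Using $2n-m>0$ and $\log(1+x)\le x$, we obtain

$$
0\ge\mathrm{BIC}(k)-\mathrm{BIC}(k-1)\ge m\log(2n)-2nm\,\frac{\ell_k}{T(k)},
$$

which is (3). ∎

## IV. Performance Analysis

### A. Probability of False Alarm

*Theorem 1:* Under the model of Section II, with $m\le n$,

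$$
P_{\rm fa}\le\left(\frac{16\,n}{m\log(2n)}+\frac{16\,\bar m}{m}\right)^{n}. \tag{5}
$$

For $m>n$, the same bound holds with $m$ and $n$ interchanged. In particular, if $\bar m$ is fixed, then $P_{\rm fa}\to0$ as $m,n\to\infty$ and $m/n\to c\in(0,\infty)$.

The last sentence is the theorem of [4].

### B. Proof of Theorem 1

The relevant statistic of the noise is

$$
\rho=\frac{\|\boldsymbol W\|^2}{\|\boldsymbol W\|_F^2}.
$$

It is typically of order $1/m$, as the next lemma shows. The proof is in the Appendix.

*Lemma 2:* If $m\le n$, then $\mathbb E[\rho^n]\le(8/m)^n$.

We also use Weyl's inequality [11, Th. 3.3.16]: for matrices of equal size, $\sigma_{i+j-1}(\boldsymbol B+\boldsymbol C)\le\sigma_i(\boldsymbol B)+\sigma_j(\boldsymbol C)$. Taking $j=d+1$ and $\boldsymbol C=\pm\boldsymbol A\boldsymbol S$ gives

$$
\sigma_{i+d}(\boldsymbol X)\le\sigma_i(\boldsymbol W),\qquad \sigma_{i+d}(\boldsymbol W)\le\sigma_i(\boldsymbol X)\qquad(i\ge1). \tag{6}
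$$

Let $m\le n$, and suppose that $\hat d=k>d$. By (6),

$$
n\ell_k\le\|\boldsymbol W\|^2,\qquad
nT(k)\ge\sum_{i>k+d}\sigma_i^2(\boldsymbol W)\ge\|\boldsymbol W\|_F^2-2\bar m\|\boldsymbol W\|^2,
$$

where the last step uses $k+d\le2\bar m$. Inserting these bounds into (3) yields

$$
\|\boldsymbol W\|_F^2\le r\,\|\boldsymbol W\|^2,\qquad r=\frac{2n}{\log(2n)}+2\bar m. \tag{7}
$$

Thus every false alarm, whatever the value of $k$, implies $r\rho\ge1$. Markov's inequality and Lemma 2 give

$$
P_{\rm fa}\le r^n\,\mathbb E[\rho^n]\le(8r/m)^n,
$$

which is (5). The case $m>n$ follows from Section III-A. If $\bar m$ is fixed and $m/n\to c\in(0,\infty)$, the base of the power tends to zero in both cases. ∎

*Remark:* The bound does not involve the signals, so the convergence is uniform over weak, strong, closely spaced, and coherent sources. It also allows $d$ and $\bar m$ to grow: when $m/n\to c\in(0,\infty)$, the conclusion $P_{\rm fa}\to0$ holds provided that $\limsup\bar m/\min(m,n)<1/16$. The constants were chosen for brevity. The right side of (5) is below one only for very large arrays, and it is not meant as a numerical prediction.

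### C. Comparison With the Original Argument

Table I lists the steps of [4, App. C] and what takes their place.

TABLE I. Steps of the two arguments

| Step in [4, App. C] | Present proof |
|---|---|
| Approximate $P_{\rm fa}$ by the probability that $d+1$ is preferred to $d$ | The single event (7) covers all $k>d$ |
| Approximate the increment of the criterion and invert a nonlinear function | Discard the monotone term in (4) |
| Replace $a(d)$ and $a(d+1)$ by $\tau$, and $\ell_{d+1}$ by a noise-only eigenvalue | Weyl's inequality (6) |
| Apply the Tracy–Widom law and Painlevé II asymptotics | One moment of $\rho$ |

The proof also needs less than those for related criteria. It does not locate the edge of the noise spectrum or any signal eigenvalue, as is done in [5]–[7]. Because $\rho$ is handled as a ratio, it does not need the separate deviation bounds for the two norms that are used in [8].

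## V. Conclusion

The vanishing of the false alarm probability for the BIC variant of [4], in white complex Gaussian noise and with a fixed candidate set, has been derived from a deterministic inequality and one moment estimate. The derivation covers every limiting ratio $c\in(0,\infty)$, makes no approximation, and yields an explicit bound that is uniform in the signals.

## Appendix: Proof of Lemma 2

This is a Gaussian form of the averaging argument of [9] and [10, Sec. 3]. The square case appears, as a tail bound, in [10, Cor. 12].

Since $\rho$ is scale invariant, take $\tau=1$. Write $(N)_n=N(N+1)\cdots(N+n-1)$. The squared length of a $\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$ vector has the gamma distribution with shape $N$, so its $n$th moment is $(N)_n$. By rotational invariance, the length of such a vector is independent of its direction.

Let $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_m)$ be independent of $\boldsymbol W$. Given $\boldsymbol z$, the vector $\boldsymbol W^H\boldsymbol z$ is $\mathcal{CN}(\boldsymbol 0,\|\boldsymbol z\|^2\boldsymbol I_n)$. Hence

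$$
\mathbb E\|\boldsymbol W^H\boldsymbol z\|^{2n}=(m)_n\,(n)_n. \tag{A.1}
$$

Given $\boldsymbol W$, let $\boldsymbol e$ be a leading left singular vector of unit length. Then $\|\boldsymbol W^H\boldsymbol z\|\ge\|\boldsymbol W\|\,|\boldsymbol e^H\boldsymbol z|$ and $\boldsymbol e^H\boldsymbol z\sim\mathcal{CN}(0,1)$. Hence

$$
\mathbb E\|\boldsymbol W^H\boldsymbol z\|^{2n}\ge n!\;\mathbb E\|\boldsymbol W\|^{2n}=n!\,(mn)_n\,\mathbb E[\rho^n]. \tag{A.2}
$$

The equality holds because $\|\boldsymbol W\|^2=\rho\|\boldsymbol W\|_F^2$, and $\rho$ depends only on the direction of $\boldsymbol W$ in $\mathbb C^{mn}$. Comparing (A.1) with (A.2) and using $m\le n$, we conclude that

$$
\mathbb E[\rho^n]\le\binom{m+n-1}{n}\frac{(n)_n}{(mn)_n}\le4^n\,\frac{(2n)^n}{(mn)^n}=\left(\frac8m\right)^n. \qquad ∎
$$

## References

[1] S. Kritchman and B. Nadler, "Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory," *IEEE Trans. Signal Process.*, vol. 57, no. 10, pp. 3930–3941, 2009.

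[2] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. ASSP-33, no. 2, pp. 387–392, 1985.

[3] R. R. Nadakuditi and A. Edelman, "Sample eigenvalue based detection of high-dimensional signals in white noise using relatively few samples," *IEEE Trans. Signal Process.*, vol. 56, no. 7, pp. 2625–2638, 2008.

[4] L. Huang, Y. Xiao, K. Liu, H. C. So, and J.-K. Zhang, "Bayesian information criterion for source enumeration in large-scale adaptive antenna array," *IEEE Trans. Veh. Technol.*, doi: 10.1109/TVT.2015.2436060.

[5] Z. Bai, K. P. Choi, and Y. Fujikoshi, "Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis," *Ann. Statist.*, vol. 46, no. 3, pp. 1050–1076, 2018.

[6] J. Hu, J. Zhang, J. Guo, and J. Zhu, "Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues," arXiv:2012.08371.

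[7] M. Drton, A. McCormack, and D. Windisch, "Asymptotics for model selection in probabilistic principal component analysis," arXiv:2608.23513, 2026.

[8] X. Bing and M. H. Wegkamp, "Adaptive estimation of the rank of the coefficient matrix in high-dimensional multivariate response regression models," *Ann. Statist.*, vol. 47, no. 6, 2019, arXiv:1704.02381.

[9] A. Barvinok, "Estimating maximum by moments for functions on orbits," arXiv:math/0201020, 2002.

[10] A. W. Harrow, "The church of the symmetric subspace," arXiv:1308.6595, 2013.

[11] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge, U.K.: Cambridge Univ. Press, 1991.
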